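\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Kup}{\hat K^{\uparrow}}

\begin{document}

\title{The Size of Bi-Fuzzy Supervisors and\\ Monotone Paths with Fixed Slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many states the least restrictive supervisor of a bi-fuzzy discrete event system needs, and how this depends on the shape of the fuzzy degrees. The plant and the prefix-closed specification are generated by $n$-state automata with upper semicontinuous degrees, over a fixed set of at least two fully observed events. The worst case is $2^{\Theta(n\log n)}$ for interval degrees, $2^{n^{5-o(1)}}$ for triangular degrees, and $2^{2^{\Theta(n^2)}}$ for arbitrary shapes. For symmetric triangular degrees whose spreads lie in a fixed set of $d\ge4$ values, it is at most $2^{n^{5-2/q_d+o(1)}}$, where $q_4=2$, $q_5=3$ and $q_{d+2}=2q_d$. Suitable sets of $d$ spreads come arbitrarily close to this exponent. The main step is geometric. For every fixed set of $d$ slopes, monotone paths in arrangements of $m$ lines have at most $m^{2-1/q_d+o(1)}$ edges, and no smaller exponent holds for all such sets. For $d\ge6$ fixed slopes this improves Dumitrescu's Fibonacci bound.
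\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{upervisory} control restricts a discrete event system (DES) to a specified behavior by disabling as few events as possible \cite{RW}. Lin and Ying \cite{LY} introduced fuzzy DESs (FDESs), in which states and transitions carry numbers from $[0,1]$. Their control theory is due to Qiu \cite{Qiu} and to Cao and Ying \cite{CY}. Schmidt and Boutalis \cite{SB} gave algorithms for their supremal controllable sublanguages.

Deng and Qiu \cite{DQ} replaced the numbers by normal convex fuzzy subsets of $[0,1]$ and obtained bi-fuzzy DESs (BFDESs). This lets a designer keep an estimate such as ``about $0.6$'' without defuzzifying it. They tested controllability with a computing tree, realized supervisors as bi-fuzzy automata, and proposed the supremal controllable sublanguage $\Kup$ as a substitute for an uncontrollable specification $\hat K$. They did not estimate the size of the tree or of an automaton for $\Kup$.

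In this paper, we ask what it costs to keep the shapes of the degrees. \emph{How many states does a supervisor for $\Kup$ need, and how does the answer depend on the shapes that are allowed?} A basic case is that of symmetric triangular degrees with arbitrary centers and a fixed list of spreads, one for each level of precision.

The closest result on automata that we know is the tight bound $2^{\Theta(n\log l)}$ of Kupferman and Lustig \cite{KL} for determinization over lattices with $l$ elements. In a BFDES the lattice is infinite, and the difficulty is to find how much of it a small system can generate.

For triangular degrees this turns out to be a question about monotone paths in an arrangement of $m$ lines. Sharir constructed paths with $\Omega(m^{3/2})$ edges using four slopes (see \cite{Dum}), and Matou\v{s}ek \cite{Mat} obtained $\Omega(m^{5/3})$ using five. Radoi\v{c}i\'c and T\'oth \cite{RT} reached $\Omega(m^{7/4})$, and Balogh \emph{et al.} \cite{BRSSS} reached $m^{2-o(1)}$ with an unbounded number of slopes. For $d\ge4$ slopes, Dumitrescu \cite{Dum} proved the upper bound $O(m^{2-1/F_{d-1}})$, where $F_1=F_2=1,F_3=2,\ldots$ are the Fibonacci numbers. His bound allows the slopes to vary with $m$. A fixed list of spreads gives fixed slopes, and we show that the exponent is then smaller for every $d\ge6$.

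Our results are the following.
\begin{enumerate}
\item In Section III, the worst-case size of the supervisor is bounded above and below by powers of the size of a lattice generated by $\Theta(n^2)$ degrees. This holds for every class of upper semicontinuous degrees containing the crisp values $0$ and $1$, and for any fixed number $k\ge2$ of events.
\item In Section IV, we determine the least exponent that bounds monotone paths for every fixed set of $d$ slopes. It is $7/4$ for six slopes and $31/16$ for ten, where \cite{Dum} gives $9/5$ and $67/34$. The corresponding exponent for supervisors follows.
\item In Section V, the classes of degrees are compared, and an example shows the effect of defuzzification on size.
\end{enumerate}
Section II fixes the notation, Section VI concludes, and the Appendix contains the routine proofs.

\section{Preliminaries}

A \emph{degree} is a normal, convex, upper semicontinuous fuzzy subset $\mu$ of $[0,1]$. For $0<\alpha\le1$ its cut $\{u:\mu(u)\ge\alpha\}$ is a closed interval $[\mu^-(\alpha),\mu^+(\alpha)]$. The meet $\sqcap$ and the join $\sqcup$ are the extensions of $\min$ and $\max$. They act as pointwise minimum and maximum on $\mu^-$ and on $\mu^+$ \cite{Ngu}. The order is written $\sqsubseteq$. Its least and greatest elements are the crisp numbers $0$ and $1$, written $\zero$ and $\one$.

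Semicontinuity is not assumed in \cite{DQ}. We assume it because the degrees then form a complete Heyting algebra, by a theorem of Kawaguchi and Miyakoshi (see \cite{HWW}). Thus all infima exist, and there is an operation $\to$ such that
\[
\xi\sqcap\mu\sqsubseteq\nu\iff\xi\sqsubseteq(\mu\to\nu).
\]
If $\mu\ne\one$, then $\mu^-(\alpha)<1$ for all small $\alpha$. Hence
\begin{equation}\label{prime}
\mu\sqcup\nu=\one\ \Longrightarrow\ \mu=\one\text{ or }\nu=\one.
\end{equation}

Fix a set $\Sigma$ of $k\ge2$ events. A \emph{bi-fuzzy automaton} $\hat G$ with $n$ crisp states consists of an initial row vector $\hat x_0$ of $n$ degrees and an $n\times n$ matrix of degrees for each event. A string $s$ leads to the bi-fuzzy state $\hat x_0\odot s$, computed by meet-join matrix products. The generated language has $L_{\hat G}(\epsilon)=\one$, and for $s\neq\epsilon$ the value $L_{\hat G}(s)$ is the join of the entries of $\hat x_0\odot s$. It is \emph{prefix-closed}, that is, $L_{\hat G}(s\sigma)\sqsubseteq L_{\hat G}(s)$. Inclusion and intersection of languages are pointwise.

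\begin{definition}
A \emph{control problem} consists of a plant $\hat G$, an automaton $\hat R$ with $\hat K=L_{\hat R}\subseteq L_{\hat G}$, and a degree $\hat\Sigma_{uc}(\sigma)$ of uncontrollability for each event. A prefix-closed language $\hat M$ is \emph{controllable} if, for all $s$ and $\sigma$,
\[
\hat M(s)\sqcap\hat\Sigma_{uc}(\sigma)\sqcap L_{\hat G}(s\sigma)\sqsubseteq\hat M(s\sigma).
\]
The greatest prefix-closed controllable sublanguage of $\hat K$ is denoted by $\Kup$. The problem is \emph{solvable} if $\Kup(\epsilon)=\one$.
\end{definition}

As in \cite[Sec.~IV-A]{DQ}, a supervisor is realized by an automaton $\hat H$ running in parallel with the plant. The closed loop generates $L_{\hat G}\cap L_{\hat H}$.

\begin{definition}
A \emph{least restrictive supervisor} is a bi-fuzzy automaton $\hat H$, with arbitrary degrees, such that $L_{\hat G}\cap L_{\hat H}=\Kup$. Its \emph{size} is its number of crisp states.
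\end{definition}

\begin{definition}
Let $\D$ be a class of degrees. Every class is understood to include $\zero$ and $\one$. Consider the solvable problems with degrees in $\D$ in which $\hat G$ and $\hat R$ have at most $n$ crisp states each. Then $N_\D(n)$ is the maximum, over these problems, of the minimum size of a least restrictive supervisor. Further, $\lambda_\D(m)$ is the largest size of a lattice generated by $\zero$, $\one$ and at most $m$ members of $\D$.
\end{definition}

By distributivity, $\lambda_\D(m)\le2^{2^m}$. All logarithms have base $2$.

\section{The Size of Least Restrictive Supervisors}

We begin with a formula for $\Kup$, which is a lattice version of the crisp formula in \cite{Brandt}. Put $c(s,\epsilon)=\one$, and for a nonempty string $v=\sigma_1\cdots\sigma_j$ put
\[
c(s,v)=\hat\Sigma_{uc}(\sigma_1)\sqcap\cdots\sqcap\hat\Sigma_{uc}(\sigma_j)\sqcap L_{\hat G}(sv).
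\]
An \emph{accessible pair} consists of the bi-fuzzy states of $\hat G$ and $\hat R$ after a common string. These pairs are the labels of the computing tree in \cite{DQ}.

\begin{proposition}\label{formula}
Let $\psi(s)=\inf_{v\in\Sigma^*}\,(c(s,v)\to\hat K(sv))$. Then
\begin{equation}\label{kup}
\Kup(s)=\inf\{\psi(s'):s'\text{ is a prefix of }s\}.
\end{equation}
A solvable problem has a least restrictive supervisor whose crisp states are the accessible pairs.
\end{proposition}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The next theorem shows that, in the worst case, no construction does much better.

\begin{theorem}\label{transfer}
Let $n\ge37$ and $p=\lfloor(n-23)/14\rfloor$. For every class $\D$,
\[
\lambda_\D(p^2)^{p}\le N_\D(n)\le\lambda_\D(2kn^2+2n)^{2n}.
\]
The maximum number of accessible pairs obeys the same bounds.
\end{theorem}

\begin{IEEEproof}
An accessible pair has at most $2n$ entries. They lie in the lattice generated by the at most $2kn^2+2n$ entries of $\hat G$ and $\hat R$. By Proposition~\ref{formula}, it remains to prove the lower bound on $N_\D(n)$.

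Choose $g_{ij}\in\D$, $1\le i,j\le p$, which together with $\zero$ and $\one$ generate a lattice $\Lambda$ of size $\lambda_\D(p^2)$.

\emph{Step 1: A register machine.} The machine has $2p+3$ cells, holding degrees $\mu_1,\ldots,\mu_{2p+3}$. It has six instructions, each of which is multiplication by a matrix over $\D$:
\begin{enumerate}
\item shift the cells cyclically;
\item exchange cells $1$ and $2$;
\item replace $\mu_1$ by $\mu_1\sqcup\mu_2$;
\item replace $\mu_1$ by $\zero$;
\item for all $j\le p$ at once, replace $\mu_j$ by $\bigsqcup_{i\le p}(\mu_i\sqcap g_{ij})$;
\item change nothing.
\end{enumerate}
Instruction 6 is called a \emph{test}, and it \emph{passes} if $\mu_1\sqsubseteq\mu_2$.

Instructions 1 and 2 generate all permutations of the cells. By permuting, acting, and undoing the permutation, we can erase any cell, join any cell into another, and test any ordered pair of distinct cells. In particular we can copy one cell to another.

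Cells $1,\ldots,p$ are work cells, and the next $p$ cells are registers. The last three are two scratch cells and a cell that keeps the constant $\one$. Initially all other cells hold $\zero$.

To meet the first scratch cell with $g_{ij}$, erase the work cells, copy the scratch cell to cell $i$, apply instruction 5, and copy cell $j$ back. In this way any meet of generators can be formed in the first scratch cell. Any join of such meets, and so any element of $\Lambda$, can then be formed in the second.

Hence for each $\xi\in\Lambda^p$ there is a program $u_\xi$, without tests, that writes $\xi$ into the registers. For each $\zeta\in\Lambda^p$ there is a program $v_\zeta$ that, for $i=1,\ldots,p$, forms $\zeta_i$ and tests register $i$ against it. All tests of $u_\xi v_\zeta$ pass if and only if $\xi\sqsubseteq\zeta$ coordinatewise.

\emph{Step 2: The control problem.} Take two events $a,b$ with $\hat\Sigma_{uc}(a)=\zero$ and $\hat\Sigma_{uc}(b)=\one$. Any other event gets zero matrices and uncontrollability $\zero$. Write instruction $j$ as the string $a^jb$, so that programs become strings.

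The crisp states are seven copies of the cells, called layers $0,\ldots,6$, and two states $z_1,z_2$. Their number is $14p+23\le n$. The initial vector holds the initial contents in layer $0$ and is $\zero$ elsewhere.

For $j<6$, event $a$ leads from layer $j$ to layer $j+1$ by the identity matrix. For $j\ge1$, event $b$ leads from layer $j$ to layer $0$ by the matrix of instruction $j$. For $i=1,2$, there are also $b$-transitions of degree $\one$ from cell $i$ of layer $6$ to $z_i$, and from $z_i$ to itself. All other transitions have degree $\zero$. This defines $\hat G$. The automaton $\hat R$ is $\hat G$ without the loop at $z_1$.

The languages $L_{\hat G}$ and $\hat K$ can differ only at strings $sb^j$, where $j\ge1$ and $s$ is a program ending in a test. Their values there are $\mu_1\sqcup\mu_2$ and $\mu_2$, where $\mu_1,\mu_2$ are the tested degrees.

Both languages equal $\one$ on all prefixes of $u_\xi v_\zeta$, since the constant $\one$ is kept. Also, $c(s,v)=\zero$ unless $v\in b^*$. By \eqref{kup}, $\Kup(u_\xi v_\zeta)$ is therefore the meet of the degrees $(\mu_1\sqcup\mu_2)\to\mu_2$ over the tests of this program. Thus
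\begin{equation}\label{fool}
\Kup(u_\xi v_\zeta)=\one\iff\xi\sqsubseteq\zeta.
\end{equation}
In particular, the problem is solvable.

\emph{Step 3: Counting states.} We use the fooling set argument \cite{Bir}. Let $\hat H$ be a least restrictive supervisor. Since $L_{\hat G}(u_\xi v_\zeta)=\one$, \eqref{fool} holds with $L_{\hat H}$ in place of $\Kup$. By \eqref{prime}, $\hat H$ has a path labeled $u_\xi v_\xi$ whose initial degree and transition degrees all equal $\one$. Let $f(\xi)$ be its state after $u_\xi$. If $f(\xi)=f(\zeta)$, then exchanging the second parts of the two paths gives $\xi\sqsubseteq\zeta$ and $\zeta\sqsubseteq\xi$. So $f$ is injective, and $\hat H$ has at least $|\Lambda|^p$ states.
\end{IEEEproof}

\begin{corollary}\label{ends}
If $\D$ is the class of crisp numbers, or of crisp closed intervals, then $N_\D(n)=2^{\Theta(n\log n)}$. If $\D$ is the class of all degrees, then $N_\D(n)=2^{2^{\Theta(n^2)}}$.
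\end{corollary}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Triangular Degrees with Fixed Spreads}

In this section, we translate triangular degrees into lines, state the main theorems, and prove the two geometric bounds.

\subsection{The Main Theorems}

For $0<w\le c\le1-w$, the \emph{symmetric triangular degree} with center $c$ and spread $w$ is
\[
\langle c,w\rangle(u)=\max\{0,\,1-|u-c|/w\}.
\]
For a finite set $W\subset(0,1/2)$, consider the class of these degrees with $w\in W$. We write $N_W$ and $\lambda_W$ for its functions $N_\D$ and $\lambda_\D$.

The endpoints of the $\alpha$-cut of $\langle c,w\rangle$ are the values of $c+wx$ at $x=\pm(1-\alpha)$. Thus \emph{the degree is a line of slope $w$ over $-1<x<1$, and meet and join are pointwise minimum and maximum.}

\begin{definition}
Let $\mathcal L$ be a finite set of nonvertical lines. A \emph{monotone path} of $\mathcal L$ is a continuous function on $\mathbb R$ whose graph lies in the union of the lines. Its \emph{edges} are its maximal linear pieces. A finite point set $Z$ is \emph{separated} by $\mathcal L$ if, for each ordered pair of distinct points $z,z'\in Z$, some line of $\mathcal L$ passes strictly above $z$ and strictly below $z'$.
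\end{definition}

\begin{proposition}\label{lines}
Let $W\subset(0,1/2)$ be finite.
\begin{enumerate}
\item If all monotone paths of at most $m$ lines with slopes in $W$ have at most $E$ edges, then $\lambda_W(m)\le(m+1)^E+2$.
\item If $m$ lines with slopes in $W$ separate $Z$, and $|Z|\ge2$, then $\lambda_W(m)\ge2^{|Z|}$. These lines have a monotone path with at least $(|Z|-1)/\log(m+1)$ edges.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Define
\[
q_2=q_3=1,\quad q_4=2,\quad q_5=3,\quad q_{d+2}=2q_d\ \ (d\ge4).
\]

\begin{theorem}\label{geo}
Let $d\ge2$.
\begin{enumerate}
\item For every set $W$ of $d$ real numbers there is a constant $C=C(W)$ such that every monotone path of $m\ge2$ lines with slopes in $W$ has at most $Cm^{2-1/q_d}(\log m)^C$ edges.
\item For every $\varepsilon>0$ there is a set $W\subset(0,1/2)$ of $d$ rational numbers with the following property. For all large $m$, some $m$ lines with slopes in $W$ separate at least $m^{2-1/q_d-\varepsilon}$ points and have a monotone path with at least that many edges.
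\end{enumerate}
\end{theorem}

The two parts are proved in Subsections B and C. They answer our question as follows.

\begin{theorem}\label{main}
Let $d\ge2$. For every set $W\subset(0,1/2)$ of $d$ spreads,
\[
\log N_W(n)\le n^{5-2/q_d}(\log n)^{O(1)},
\]
where the implied constant depends on $W$ and $k$. For every $\varepsilon>0$ there is a set $W$ of $d$ rational spreads such that, for all large $n$,
\[
\log N_W(n)\ge n^{5-2/q_d-\varepsilon}.
\]
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{transfer}, $\log N_W(n)$ lies between two quantities of the form $\Theta(n)\log\lambda_W(\Theta(n^2))$. Apply Proposition~\ref{lines} and Theorem~\ref{geo}, with $\varepsilon/3$ in place of $\varepsilon$.
\end{IEEEproof}

\begin{corollary}\label{five}
Let $\D$ be the class of all symmetric triangular degrees, of all triangular degrees, or of all trapezoidal degrees. Then $n^{5-o(1)}\le\log N_\D(n)\le O(n^5)$.
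\end{corollary}
\begin{IEEEproof}
The lower bound follows from Theorem~\ref{main}, since $q_d\to\infty$. For the upper bound, the functions $\mu^-$ and $\mu^+$ of a trapezoidal degree are affine. So a lattice expression in $m$ such degrees is described by two monotone paths, each of at most $m$ lines. A path is determined by its first line and by the set of pairs of lines at which it turns. Hence $\lambda_\D(m)\le2^{O(m^2)}$, and Theorem~\ref{transfer} applies.
\end{IEEEproof}

\subsection{The Upper Bound for Fixed Slopes}

Dumitrescu's argument \cite{Dum} counts crossings between lines of the two extreme slopes of a subpath, and \eqref{ineqA} below is a local form of that count. The new ingredient is \eqref{ineqB}. When the slopes are fixed, many crossings between an extreme slope and the inner slopes also lie near the subpath.

Fix $W$, and let $\kappa$ be the ratio of the largest to the smallest distance between two of its elements. We write $X\lesssim Y$ if $X\le C(\log m)^CY$ with $C$ depending only on $W$.

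Take a monotone path and delete its unbounded edges. Append one edge for each slope of $W$ that is missing. This adds at most $d$ lines, which we absorb into $m$. Number the edges $1,\ldots,E$ from left to right.

A \emph{crossing} is a pair of nonparallel lines, located at their common point. There are fewer than $m^2/2$ crossings, and the turns of the path occur at distinct ones. Hence
\[
\rho:=m^2/E\ge1.
\]
Our goal is $m\lesssim\rho^{q_d}$, which is equivalent to part 1) of Theorem~\ref{geo}.

A \emph{run} is a set of consecutive edges. Its \emph{slab} is the closed vertical strip that it spans, and its \emph{width} is the width of that strip. Its smallest and largest slopes are called \emph{extreme}.

\begin{lemma}\label{cross}
Let $w$ be an extreme slope of a run $I$.
\begin{enumerate}
\item The edges of slope $w$ in $I$ lie on distinct lines.
\item Let $(x,y)$ lie on an edge of $I$ of slope $w^\circ\ne w$, and let $(x',y')$ lie on an edge of $I$ of slope $w$. The lines of these edges cross at abscissa $x+\theta(x'-x)$ for some $\theta\in[0,\kappa]$. If $w^\circ$ is also extreme, we can take $\theta\le1$.
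\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $y-wx$ is monotone along $I$, and strictly monotone on edges of other slopes. This gives 1). For 2), write $y'-y=\bar w(x'-x)$ with $\bar w$ between the extreme slopes. Solving for the crossing gives $\theta=(\bar w-w)/(w^\circ-w)$, which has the stated properties.
\end{IEEEproof}

By 1), at most $m$ edges have slope $\min W$ or $\max W$. If $d\le3$, one of any two adjacent edges has such a slope, so $E\le2m+1$ and we are done. From now on, $d\ge4$.

For an edge $e$ and $w\in W$, put
\[
r_w(e)=1+\min\{|e-e'|:\text{edge }e'\text{ has slope }w\}.
\]
The \emph{type} of $e$ is the vector $(\lceil\log r_w(e)\rceil)_{w\in W}$. The number $T$ of types satisfies $T\lesssim1$. Let $I(e,h)$ be the run of edges $e'$ with $|e'-e|\le h$. Let $I^-(e,h)$ and $I^+(e,h)$ be its parts with $e'\le e$ and $e'\ge e$.

The next lemma finds an edge that is typical at every scale. Its third condition is needed because the widths of the edges may be very unequal.

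\begin{lemma}\label{typical}
There are an even integer $A\ge4$ with $A\lesssim1$ and an edge $e$ such that
\begin{equation}\label{rare}
r_w(e)\ge E/(Am)\quad\text{for }w=\min W,\ \max W,
\end{equation}
and such that, for every power of two $h$ with $1\le h\le E/A$:
\begin{enumerate}
\item the slab of $I(e,Ah)$ contains at most $A^2\rho h$ crossings;
\item each of $I^-(e,h)$ and $I^+(e,h)$ contains more than $h/A$ edges of the type of $e$;
\item the width of $I(e,Ah)$ exceeds $2\kappa+1$ times the width of $I(e,h)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We count the edges that violate each condition. Each slope in \eqref{rare} occurs on at most $m$ edges, so at most $4E/A$ edges violate \eqref{rare}. Now fix $h$.

1) A crossing lies in the slab of $I(e,Ah)$ for at most $2Ah+2\le4Ah$ edges $e$. Summed over $e$, these slabs contain at most $2Ah\rho E$ crossings. So there are at most $2E/A$ violations.

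2) Cut the path into at most $2E/h$ runs of at most $h$ edges. In each run, mark the first $\lfloor h/A\rfloor$ and the last $\lfloor h/A\rfloor$ edges of every type. Unmarked edges satisfy 2), and at most $4TE/A$ edges are marked.

3) Cut the path into at most $3E/(Ah)$ runs of at most $Ah/2$ edges. For such a run $B$, let $\omega>0$ be the width of $B'=\bigcup_{e\in B}I(e,h)$. The widths of the runs $I(e,h)$, $e\in B$, sum to at most $3h\omega$. For $e\in B$ we have $B'\subseteq I(e,Ah)$. So if $e$ violates 3), then $I(e,h)$ has width at least $\omega/(2\kappa+1)$. Hence $B$ contains at most $3h(2\kappa+1)$ violations, and the path contains at most $9(2\kappa+1)E/A$.

There are at most $1+\log E$ values of $h$. A suitable $A\lesssim1$ therefore makes the total number of violations less than $E$.
\end{IEEEproof}

Fix such $A$ and $e$. Name the slopes $w_1,\ldots,w_d$ so that the numbers $r_j=r_{w_j}(e)$ are nondecreasing. Then $r_1=1$ and $r_2=2$.

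\begin{lemma}\label{key}
Let $2\le j<d$. Let $w_i$ and $w_{i'}$, with $i<i'$, be the smallest and the largest of $w_1,\ldots,w_j$, in some order. Then
\begin{align}
r_{j+1}&\lesssim\rho\,r_ir_{i'},\label{ineqA}\\
r_{j+1}r_3&\lesssim\rho^2r_i^2\qquad\text{if }i\ge3.\label{ineqB}
\end{align}
\end{lemma}
\begin{IEEEproof}
Put $l=i'$ for \eqref{ineqA} and $l=i$ for \eqref{ineqB}. If $r_{j+1}<100A^2r_l$, the inequality in question is immediate. Otherwise choose a power of two $h$ with
\[
r_{j+1}/(2A)<h\le r_{j+1}/A.
\]
Then $50Ar_l<h\le E/A$. Since $h<r_{j+1}-1$, only the slopes $w_1,\ldots,w_j$ can occur in $I(e,h)$.

Let $g\le l$, and let $J$ be $I^-(e,h)$ or $I^+(e,h)$. List the edges of $J$ that have the type of $e$. Select every $5r_g$-th one and drop the last selected edge. By Lemma~\ref{typical}, at least $h/(10Ar_g)$ selected edges remain.

For a selected edge $e'$, call $I(e',2r_g)$ a \emph{$g$-window}. These windows have $4r_g+1$ edges each, lie in $J$, and are disjoint. If $r_g\ge2$, their slabs are disjoint too. Equality of types gives $r_{w_g}(e')<2r_g$, so each $g$-window contains an edge of slope $w_g$. Therefore
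\begin{equation}\label{many}
J\text{ has }\gtrsim h/r_g\text{ edges of slope }w_g.
\end{equation}

\emph{Proof of \eqref{ineqA}.} By \eqref{many}, both $w_i$ and $w_{i'}$ occur in $I(e,h)$, so they are its extreme slopes. By Lemma~\ref{cross}, its slab contains $\gtrsim(h/r_i)(h/r_{i'})$ crossings. By Lemma~\ref{typical}, it contains $\lesssim\rho h$. Since $r_{j+1}\lesssim h$, we obtain \eqref{ineqA}.

\emph{Proof of \eqref{ineqB}.} Consider a $3$-window of $J$ with center $e'$. As $e'$ has the type of $e$, it has slope $w_1$ and is adjacent to an edge of slope $w_2$. Moreover, $r_w(e')>r_3/2$ for every other slope $w$. So the window contains a run of at least $\max\{2,r_3/2\}$ edges whose slopes alternate between $w_1$ and $w_2$. By Lemma~\ref{cross}, the lines of this run have $\gtrsim r_3^2$ crossings in the slab of the window.

Summing over the $3$-windows, the lines of slopes $w_1$ and $w_2$ used by $J$ form $\gtrsim hr_3$ distinct pairs. Hence
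\begin{equation}\label{inner}
J\text{ uses }\gtrsim\sqrt{hr_3}\text{ lines of slope }w_1\text{ or }w_2.
\end{equation}
The slope $w_i$ is extreme in $I(e,h)$. By \eqref{many} and Lemma~\ref{cross}, $J$ also uses $\gtrsim h/r_i$ lines of slope $w_i$.

By condition 3) of Lemma~\ref{typical}, the left or the right part of $I(e,Ah)\setminus I(e,h)$ is more than $\kappa$ times as wide as $I(e,h)$. Suppose it is the right part. Pair each line of slope $w_1$ or $w_2$ used by $I^-(e,h)$ with each line of slope $w_i$ used by $I^+(e,h)$. Lemma~\ref{cross} applies with $x\le x'$ and shows that every such pair crosses in the slab of $I(e,Ah)$. If it is the left part, exchange $I^-$ and $I^+$. In both cases, \eqref{inner} and condition 1) give
\[
\sqrt{hr_3}\cdot h/r_i\lesssim\rho h.
\]
Thus $hr_3\lesssim\rho^2r_i^2$, which proves \eqref{ineqB}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{geo}, part 1)]
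Inequality \eqref{ineqA} with $j=2$ gives $r_3\lesssim\rho$. For $j\ge3$ put $U_j=\rho^2r_j/r_3$, so that $U_3=\rho^2$.

Apply Lemma~\ref{key} with $3\le j<d$. If $i\le2$, then \eqref{ineqA} gives $U_{j+1}\lesssim\rho U_j$. This is always the case for $j=3$, so $U_4\lesssim\rho^3$. If $i\ge3$, then \eqref{ineqB} gives $U_{j+1}\lesssim U_i^2\le U_{j-1}^2$.

For $j\ge4$ we have $q_{j+2}=2q_j\ge q_{j+1}+1$. By induction, $U_j\lesssim\rho^{q_{j+1}}$ for $3\le j\le d$. Finally, \eqref{rare} holds for two different slopes, so
\[
\frac m\rho=\frac Em\lesssim r_{d-1}=\frac{U_{d-1}r_3}{\rho^2}\lesssim\rho^{q_d-1}.
\]
Hence $m\lesssim\rho^{q_d}$.
\end{IEEEproof}

\subsection{The Lower Bound for Fixed Slopes}

We place small copies of a configuration at the points of a grid, so that many copies share their lines. This idea comes from the constructions of Sharir, Matou\v{s}ek \cite{Mat} and Balogh \emph{et al.} \cite{BRSSS}. To keep the slopes fixed, we need arbitrarily large grid-like sets whose chords have bounded slopes. Write $\pi_w(x,y)=y-wx$.

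\begin{lemma}\label{subst}
Let $Z$ be separated by a family having $m_w$ lines of each slope $w$. Let $P$ be a finite set all of whose chords have slopes strictly between $w^-$ and $w^+$. Then some set of $|P||Z|$ points is separated by at most $m_w|\pi_w(P)|$ lines of each slope $w$, together with at most $|P|$ further lines of each of the slopes $w^-$ and $w^+$.
\end{lemma}
\begin{IEEEproof}
Order $P$ from left to right. Through the midpoint of each consecutive pair, draw lines of slopes $w^-$ and $w^+$. The first passes strictly above the earlier points of $P$ and strictly below the later ones. The second does the opposite. For small $\delta>0$, these lines separate points in different copies $z+\delta Z$, $z\in P$, in both orders.

Points within the copy $z+\delta Z$ are separated by the lines $z+\delta\ell$, with $\ell$ in the given family. A line $\ell$ of slope $w$ gives only $|\pi_w(P)|$ distinct lines in this way.
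\end{IEEEproof}

Say that $W$ \emph{attains} $\gamma$ if at most $m$ lines with slopes in $W$ can separate $\Omega(m^\gamma)$ points as $m\to\infty$. It suffices to check this along a geometric sequence of bounds $m$.

\begin{lemma}\label{grid}
Let $W$ be a finite set of rationals and let $\eta>0$. There are an integer $b\ge2$, an integer $M$, and a set $W'\subset(-M,M)$ of $|W|$ rationals such that:
\begin{enumerate}
\item $W'$ attains every exponent that $W$ attains;
\item for every power $t$ of $b$, there is a set $P_t$ of $t^2$ points whose chords have slopes in $(-M,M)$, with $|\pi_w(P_t)|\le t^{1+\eta}$ for all $w\in W'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $B=\{0,\ldots,b-1\}^2$. For a fixed rational $w$ we have $|\pi_w(B)|=O(b)$. Choose $b$ so that $|\pi_w(B)|\le b^{1+\eta}$ for all $w\in W$.

Choose a rational $\tau\in(0,1/b)$ with $1+\tau w>0$ for all $w\in W$. The shear $(x,y)\mapsto(x+\tau y,y)$ sends a line of slope $w\in W$ to a line of slope $w/(1+\tau w)$, and sends upper side to upper side. Let $W'$ consist of these new slopes. Then 1) holds.

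The image $B'$ of $B$ has distinct abscissae. Let $\beta$ be the least gap between them, and let $\Delta$ be the diameter of $B'$. Fix $\delta\in(0,1)$ with $\Delta\delta/(1-\delta)<\beta/2$. For $t=b^j$ put
\[
P_t=B'+\delta B'+\cdots+\delta^{j-1}B'.
\]
Suppose two of these sums first differ in the coefficient of $\delta^i$. Their abscissae then differ by more than $\delta^i\beta/2$, and their ordinates by at most $\delta^i(\Delta+\beta/2)$. So $|P_t|=t^2$, and the chord slopes are bounded independently of $t$. Choose $M$ above this bound and above all $|w|$, $w\in W'$. Since $\pi_w$ is linear, $|\pi_w(P_t)|\le|\pi_w(B')|^j\le t^{1+\eta}$ for $w\in W'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{geo}, part 2)]
Let $\gamma_d$ be the supremum of the exponents attained by sets of $d$ rationals. We show that $\gamma_d\ge2-1/q_d$.

\emph{Two or three slopes.} Apply Lemma~\ref{subst} to a single point $Z$ and to $t$ points on a line of slope between $w^-$ and $w^+$. This shows that $\gamma_3\ge\gamma_2\ge1$.

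\emph{Adding two slopes.} Let $W$ attain $\gamma$, and apply Lemma~\ref{grid}. Take $\Omega(t^\gamma)$ points separated by at most $t$ lines with slopes in $W'$. Apply Lemma~\ref{subst} with $P=P_t$ and $w^\pm=\pm M$. We obtain $\Omega(t^{\gamma+2})$ points separated by $O(t^{2+\eta})$ lines. So $W'\cup\{-M,M\}$ attains $(\gamma+2)/(2+\eta)$. Letting $\eta\to0$ gives
\begin{equation}\label{halve}
2-\gamma_{d+2}\le(2-\gamma_d)/2.
\end{equation}

\emph{Five slopes.} We give a version of Matou\v{s}ek's bound with fixed slopes. Apply Lemma~\ref{grid} to any three rationals, and write $W'=\{w_1<w_2<w_3\}$. Start from a single point and apply Lemma~\ref{subst} four times, as in Table~\ref{steps}. There $Q(w)$ denotes $t$ points on a line of slope $w$, so that $|\pi_w(Q(w))|=1$. The result is a set of $t^5$ points separated by $O(t^{3+\eta})$ lines. Hence $\gamma_5\ge5/3$.

\begin{table}[t]
\centering
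\caption{Lines of each slope after each step, up to constant factors}
\label{steps}
\begin{tabular}{c|c|cccc}
\hline
$P$ & $w^-,w^+$ & $w_1$ & $w_2$ & $w_3$ & $\pm M$\\
\hline
$Q((w_1+w_2)/2)$ & $w_1,w_2$ & $t$ & $t$ & $0$ & $0$\\
$Q(w_2)$ & $w_1,w_3$ & $t^2$ & $t$ & $t$ & $0$\\
$Q(w_1)$ & $-M,M$ & $t^2$ & $t^2$ & $t^2$ & $t$\\
$P_t$ & $-M,M$ & $t^{3+\eta}$ & $t^{3+\eta}$ & $t^{3+\eta}$ & $t^3$\\
\hline
\end{tabular}
\end{table}

Together with \eqref{halve}, these cases give $\gamma_d\ge2-1/q_d$ for all $d\ge2$. Choose $d$ rationals attaining an exponent greater than $2-1/q_d-\varepsilon$. A map $(x,y)\mapsto(x,\delta(y+Cx))$, with suitable positive rationals $\delta$ and $C$, moves them into $(0,1/2)$ and preserves separation. The long path is supplied by Proposition~\ref{lines}.
\end{IEEEproof}

\section{FDESs and BFDESs Compared: An Example}

Table~\ref{summary} collects the results. With one spread the degrees form a chain, so $\lambda_W(m)=m+2$, as for FDESs. The entries for two and three spreads hold for every such set $W$, because any two slopes attain the exponent $1$. For four or more spreads, the exponent shown is the supremum over fixed sets $W$ of that size.

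\begin{table}[t]
\centering
\caption{Worst-case size of least restrictive supervisors}
\label{summary}
\begin{tabular}{l|l}
\hline
Degrees & $\log N_\D(n)$\\
\hline
Numbers, intervals, or one spread & $\Theta(n\log n)$\\
$2$ or $3$ fixed spreads & $n^{3+o(1)}$\\
$4,5,6,7,8$ fixed spreads & exponents $4,\frac{13}{3},\frac92,\frac{14}{3},\frac{19}{4}$\\
All triangular or trapezoidal & $n^{5-o(1)}$\\
All degrees & $2^{\Theta(n^2)}$\\
\hline
\end{tabular}
\end{table}

\begin{example}
Consider the $100$ degrees
\[
\langle0.5+j/1000,\,0.1\rangle,\quad\langle0.5-j/1000,\,0.3\rangle,\quad1\le j\le50.
\]
The two lines with index $j$ meet the line $y=0.5+0.2x$ at $x=j/100$. So the $100$ lines separate the $51$ points of that line with $x=(j+\frac12)/100$, $0\le j\le50$. By the proof of Proposition~\ref{lines}, the degrees generate, with $\zero$ and $\one$, at least $2^{51}$ elements.

Use them as the $g_{ij}$ in the proof of Theorem~\ref{transfer}, with $p=10$. The plant and the specification have $163$ states each, and every least restrictive supervisor has at least $2^{510}$ states.

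Now replace each degree by its center. The lattice becomes a chain of $102$ elements. An accessible pair is determined by its active layer, the $23$ entries of that layer, and the entries at $z_1,z_2$ in the two automata. By Proposition~\ref{formula}, the resulting FDES has a least restrictive supervisor with at most $7\cdot102^{27}<2^{183}$ states.
\end{example}

\section{Conclusions}

For prefix-closed specifications and upper semicontinuous degrees, the worst-case size of a least restrictive bi-fuzzy supervisor is governed by the lattices that the degrees generate. Intervals give the same order of $\log N_\D(n)$ as numbers. Triangular degrees with $d\ge2$ fixed spreads give exponents whose supremum is $5-2/q_d$, and arbitrary shapes give a double exponential. The triangular case rests on the exponent $2-1/q_d$ for monotone paths with fixed slopes. We have determined the supremum over sets of $d$ slopes. We have not determined the exponent of each individual set with $d\ge4$, such as a set of equally spaced slopes.

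\appendices
\section{Proofs}

\begin{IEEEproof}[Proof of Proposition~\ref{formula}]
Let $\hat M(s)$ be the right side of \eqref{kup}. It is prefix-closed, and taking $v=\epsilon$ shows that $\hat M\subseteq\hat K$. Since $L_{\hat G}$ is prefix-closed,
\begin{equation}\label{cocycle}
c(s,\sigma)\sqcap c(s\sigma,v)=c(s,\sigma v).
\end{equation}
Hence $\psi(s)\sqcap c(s,\sigma)\sqcap c(s\sigma,v)\sqsubseteq\hat K(s\sigma v)$ for all $v$. This means that $\psi(s)\sqcap c(s,\sigma)\sqsubseteq\psi(s\sigma)$. Therefore
\[
\hat M(s)\sqcap c(s,\sigma)\sqsubseteq\hat M(s)\sqcap\psi(s\sigma)=\hat M(s\sigma),
\]
and $\hat M$ is controllable.

Let $\hat M'\subseteq\hat K$ be prefix-closed and controllable. Induction on $|v|$, using \eqref{cocycle}, gives
\[
\hat M'(s)\sqcap c(s,v)\sqsubseteq\hat M'(sv)\sqsubseteq\hat K(sv).
\]
So $\hat M'(s)\sqsubseteq\psi(s)$ for all $s$. As $\hat M'$ is prefix-closed, $\hat M'\subseteq\hat M$. This proves \eqref{kup}.

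Let $Y(s)$ be the accessible pair reached by $s$. Both $Y(s\sigma)$ and $\psi(s\sigma)$ depend only on $Y(s)$ and $\sigma$. Give $Y(\epsilon)$ the initial degree $\one$, give the $\sigma$-transition from $Y(s)$ to $Y(s\sigma)$ the degree $\psi(s\sigma)$, and let all other degrees be $\zero$. If the problem is solvable, then $\psi(\epsilon)=\one$, and this automaton generates $\Kup\subseteq L_{\hat G}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{ends}]
For numbers, $\lambda_\D(m)=m+2$. For intervals, each endpoint has at most $m+2$ possible values, so $m+2\le\lambda_\D(m)\le(m+2)^2$.

For arbitrary degrees, let $\beta_i(j)$ be the $i$th binary digit of $j$, where $1\le i\le m$ and $0\le j<2^m$. Define $g_i^+\equiv1$ and
\[
g_i^-(\alpha)=\frac{2j+\beta_i(j)}{2^{m+1}}\quad\text{for }\frac j{2^m}<\alpha\le\frac{j+1}{2^m}.
\]
The function $g_i^-$ is nondecreasing and left-continuous, so these are the cuts of a degree $g_i$. Meet and join act on the digits as AND and OR. Thus distinct nonconstant monotone Boolean functions of $m$ variables give distinct degrees, all different from $\zero$ and $\one$. It follows that
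\[
2^{\binom m{\lfloor m/2\rfloor}}\le\lambda_\D(m)\le2^{2^m}.
\]
In all three cases, Theorem~\ref{transfer} gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{lines}]
1) Every function formed from the lines by minima and maxima is a monotone path. A path is determined by the sequence of lines that carry its edges. So there are at most $(m+1)^E$ paths with at most $E$ edges.

2) A map $(x,y)\mapsto(\delta x,\frac12+\delta y)$ preserves slopes and separation. For small $\delta>0$ it moves $Z$ into the strip $-1<x<1$, and makes every line represent a triangular degree. For nonempty $Y\subseteq Z$, put
\[
f_Y=\max_{z\in Y}\ \min\{\ell:\ell\text{ passes strictly above }z\},
\]
where $\ell$ ranges over the $m$ lines. The graph of $f_Y$ passes above every point of $Y$. By separation it passes below every point of $Z\setminus Y$. So we obtain $2^{|Z|}-1$ distinct degrees, and $\zero$ is one more. If the longest path has $E$ edges, the count in 1) gives $(m+1)^E\ge2^{|Z|}-1\ge2^{|Z|-1}$.
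\end{IEEEproof}

\end{document}
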